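# The Price of Independent Sampling in Harm-Mitigating Recommendation under Logit Choice

Claude

*Autonomous unpublished manuscript*

## Abstract

Chee et al. (KDD 2024) model a recommender that trades clicks against harm for a multinomial-logit user whose profile in $\mathbb R^d$ follows mean-field attraction dynamics. They use two policy classes: distributions over slates of at most $k$ items and, as a scalable substitute, independent sampling of items under a budget on the expected slate size. We determine the worst-case cost of this substitution in their model. Suppose an optimal $k$-item policy is rejected with probability at least $q$ on every candidate set. Then independent sampling matches its stationary profile, click-through rate and harm with budget
$$k+d\,(1-q^{1/d}).$$
This is tight for all $k,d,q$: any smaller budget can be arbitrarily suboptimal when the harm penalty is large. With two more dimensions, any smaller budget can force the probability of harm arbitrarily close to one, even under time-varying policies, while a $k$-item policy has a locally attracting profile with harm arbitrarily close to zero. Finally, at a fixed profile and equal budgets, the fraction of every click probability that independent sampling can always retain is exactly $1-1/(ek)$.

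## 1 Introduction

A recommender that serves a static user can simply show the $k$ best items. Once consumption changes the user's tastes, it may be better to randomize over slates, since the mixture of consumed items determines where the user ends up. Chee et al. [4] formalize this for harm mitigation. Their recommender never displays harmful items, but it shapes how likely the user is to select them elsewhere.

A distribution over $k$-item slates has a number of parameters that grows exponentially with $k$. Alongside these *bounded cardinality* policies, Chee et al. therefore introduce *independent sampling* policies, which toss one coin per item and limit the slate size only in expectation. Their experiments with $k>1$ use the second class. They prove that the two classes have the same optimum for static users [4, Thm. 1], but do not compare them under dynamics.

We ask *how much independent sampling loses under preference dynamics, and how many additional slots make up for the loss*. For multinomial-logit (MNL) users, the answer is governed by
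$$K^*(k,d,q)=k+d\,(1-q^{1/d}),\tag{1}$$
where $d$ is the profile dimension and $q$ bounds the rejection probability from below. This quantity increases to $k+d$ as $q\to0$, and to $k+\ln(1/q)$ as $d\to\infty$. Our contributions, all within the model of [4], are the following.

- **Dominance.** At equal budgets, independent sampling never beats bounded cardinality, although it may display more than $k$ items (Thm. 1).
- **An exact threshold.** If an optimal bounded cardinality policy is rejected with probability at least $q$ on every candidate set, budget $K^*$ suffices to match it (Thm. 2). With a large harm penalty, any smaller budget can be arbitrarily suboptimal, even when every policy has a unique stationary profile (Thm. 3).
- **Collapse below the threshold.** For each budget below $K^*$, there is an instance in dimension $d+2$ where every sequence of independent sampling policies drives harm close to one. In the same instance, a bounded cardinality policy keeps harm close to zero for users who start near its stationary profile (Thm. 4). At equal budgets this happens in $\mathbb R^3$.
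- **The loss in clicks.** At a fixed profile, budget $K\ge k$ retains a fraction $1-e^{k-K-1}/k$ of every click probability, and no larger fraction can be guaranteed (Thm. 5).

Our main tool is an inequality that compares the size of an independently sampled slate with its size *conditioned on being rejected*. The lower bounds use harmful items that penalize any deviation from a target profile. They are worst-case constructions with very large catalogs.

Section 2 reviews related work and Section 3 states the model. Section 4 gives the upper bounds, Section 5 the lower bounds, and Section 6 the loss in clicks. Section 7 concludes. Proofs are in the appendices.

## 2 Related Work

**Preference Dynamics.** Lu et al. [13] optimize recommendations in steady state under attraction, and Dean and Morgenstern [6] study preferences that move with the recommended content. Agarwal and Brown [1] analyze the consumption distributions that random menus can induce. The closest work is [4], whose model we adopt. Its negative result [4, Thm. 3] concerns one algorithm, alternating optimization. Ours concern a policy class, so they apply to every algorithm that searches this class, including the gradient method of [4].

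**Randomized Assortments.** MNL choice probabilities of random assortments are described by the sales-based linear program of Gallego et al. [9]. Sumida et al. [16] give the corresponding program under totally unimodular constraints, which include cardinality. Our Lemma 1 restates this description and is not new. Bounding the support of a policy through basic solutions is also standard; see El Housni et al. [7].

**Independent Rounding.** Correlation gaps [2, 17] and contention resolution schemes [5] measure the loss from making a random set independent while keeping its marginals. Under a cardinality constraint, the familiar factor is about $1-1/\sqrt{2\pi k}$ [17]. Ma [14] and El Housni and Hennebelle [8] use independently drawn sets to prove approximation guarantees for assortment revenue. Approximating one such quantity is not enough here, because an error in any click probability can move the profile. We instead choose new marginals that reproduce the click probabilities exactly, and bound their sum. To our knowledge, the threshold (1) and the constant $1-1/(ek)$ are new.

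**Consideration Sets.** Logit choice from an independently drawn set also appears in econometrics [10]. The existence statement in Lemma 2(a) is in the spirit of Berry's share inversion [3], and Lemma 2(b) is a case of Harris's inequality [11]. The new part is Lemma 2(c).

## 3 Modeling the Two Policy Classes

| Symbol | Meaning |
|---|---|
| $\Omega,\ H$ | catalog and its harmful subset |
| $C,\ E$ | candidate set and displayed slate |
| $u,\ u_0$ | current and inherent user profile |
| $s_v,\ c$ | score of item $v$ and of rejecting the slate |
| $\mathcal B_k,\ \mathcal I_K$ | bounded cardinality and independent sampling policies |
| $x_v,\ x_0$ | probability of a click on $v$ and of rejection, given $C$ |
| $\rho_v$ | probability that independent sampling displays $v$ |
| $y_v$ | probability that $v$ was displayed, given $C$ and rejection |

*Table 1: Notation.*

### 3.1 Recommendation Policies

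The catalog $\Omega$ is finite. Each item has a profile in $\mathbb R^d$, and we write $v$ for both. We let items share a profile; Appendix G shows that this is only a convenience. A subset $H$ of the items is harmful.

In each round, a candidate set $C\subseteq\Omega\setminus H$ is drawn from a fixed collection, with probability $p_C>0$. A *policy* $\pi$ specifies, for each $C$, the distribution of the slate $E\subseteq C$. We compare two classes.

- **Bounded cardinality**, $\mathcal B_k$, for an integer $k\ge1$: always $|E|\le k$.
- **Independent sampling**, $\mathcal I_K$, for a real $K\ge0$: given $C$, each $v\in C$ is included independently with a probability $\rho_v$, which may depend on $C$, and $\sum_{v\in C}\rho_v\le K$.

### 3.2 User Choices and Profile Dynamics

A user with profile $u$ assigns scores $s_v=e^{v^\top u}$. Write $s_A=\sum_{v\in A}s_v$ and fix $c>0$. Shown $E$, the user clicks on $v\in E$ with probability $s_v/(c+s_E)$. Otherwise the user rejects the slate, an event denoted $\mathtt{ORG}$, and organically selects $v\in\Omega$ with probability $s_v/s_\Omega$. The click-through rate (CTR) and the probability of harm are
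$$p_{\mathtt{CLK}}=1-p_{\mathtt{ORG}},\qquad p_{\mathtt H}=p_{\mathtt{ORG}}\,s_H/s_\Omega .$$

Let $p_v(\pi,u)$ be the overall probability that $v$ is selected. The profile evolves as $u(t+1)=T(\pi,u(t))$, where
$$T(\pi,u)=u+\beta(u_0-u)+\sum_{v\in\Omega}\alpha_v\,p_v(\pi,u)\,(v-u).\tag{2}$$
Here $\alpha_v=\alpha_{\mathtt H}$ on $H$ and $\alpha_v=\alpha_{\mathtt{NH}}$ elsewhere. Throughout, the *rates* $\alpha_{\mathtt H},\alpha_{\mathtt{NH}},\beta$ are positive and satisfy $\alpha_v+\beta\le1$.

### 3.3 Recommendation Objective

A pair $(\pi,u)$ is *stationary* if $T(\pi,u)=u$. For a policy class $\mathcal P$ and a penalty $\lambda\ge0$, let
$$\mathrm{OPT}(\mathcal P)=\max\{\,p_{\mathtt{CLK}}(\pi,u)-\lambda\,p_{\mathtt H}(\pi,u)\;:\;\pi\in\mathcal P,\ T(\pi,u)=u\,\}.\tag{3}$$
The map $T(\pi,\cdot)$ preserves $U=\operatorname{conv}(\Omega\cup\{u_0\})$, and all its fixed points lie in $U$. By Brouwer's theorem and compactness, the maximum is attained for both classes. When stationary profiles are unique, (3) is the problem posed in [4].

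## 4 Simulating One Class by the Other

Two policies are *equivalent at $u$* if, at profile $u$, they give every item the same click probability on every candidate set. They then have the same $p_{\mathtt{CLK}}$, $p_{\mathtt H}$ and $T$ at $u$.

### 4.1 Rejection Marginals

Fix $u$ and $C$. Let $x_v$ be the probability of a click on $v$ and $x_0$ the probability of rejection. Define the *rejection marginals*
$$y_v=\mathbf P(v\in E\mid\mathtt{ORG}),\qquad v\in C.$$

**Lemma 1** (cf. [9, 16])**.** *For every slate distribution,*
$$x_v=\frac{s_vy_v}{c+\sum_{w}s_wy_w},\qquad x_0=\frac{c}{c+\sum_ws_wy_w}.\tag{4}$$
*The rejection marginals of distributions with $|E|\le k$ form exactly the polytope $Y_k=\{y\in[0,1]^C:\sum_vy_v\le k\}$. Each point of $Y_k$ is realized by an explicit distribution over at most $|C|+1$ slates.*

The next lemma describes independent sampling in the same coordinates.

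**Lemma 2.** *Let $y(\rho)$ be the rejection marginals of independent sampling with probabilities $\rho\in[0,1]^C$, and let $x_0$ be its rejection probability.*

*(a) The map $\rho\mapsto y(\rho)$ is onto $[0,1]^C$.*

*(b) $y_v(\rho)\le\rho_v$ for every $v$.*

*(c) We have*
$$\sum_v\rho_v\le\sum_vy_v(\rho)+\ln\frac1{x_0}.\tag{5}$$
*If $y(\rho)\in Y_k$ has at most $k+d$ nonzero coordinates, then $\sum_v\rho_v\le K^*(k,d,x_0)$.*

Both lemmas are proved in Appendix A. Inequality (5) says that conditioning on rejection shrinks an independent slate by at most $\ln(1/x_0)$ items on average, whatever its size and scores.

### 4.2 Independent Sampling Never Helps

**Theorem 1.** *At every profile, each policy in $\mathcal I_k$ is equivalent to a policy in $\mathcal B_k$. Hence $\mathrm{OPT}(\mathcal I_k)\le\mathrm{OPT}(\mathcal B_k)$.*

Indeed, Lemma 2(b) places $y(\rho)$ in $Y_k$, and Lemma 1 realizes it with $|E|\le k$.

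Lemma 1 also removes the advantage of $\mathcal I_k$ in parameter count. Substituting (4) into (2) and (3) expresses the problem over $\mathcal B_k$ in closed form with $\sum_C|C|$ policy variables, for every $k$. The problem remains non-convex.

### 4.3 A Budget That Suffices

**Theorem 2.** *Suppose that, at profile $u$, a policy $\pi\in\mathcal B_k$ is rejected with probability at least $q>0$ on every candidate set.*

*(a) If $K\ge k+\ln(1/q)$, then $\pi$ is equivalent at $u$ to a policy in $\mathcal I_K$.*

*(b) If $(\pi,u)$ is an optimal stationary pair for $\mathcal B_k$ and $K\ge K^*(k,d,q)$, then some policy in $\mathcal I_K$ is stationary at $u$ with the same CTR and harm. Hence $\mathrm{OPT}(\mathcal I_K)\ge\mathrm{OPT}(\mathcal B_k)$.*

The proof is in Appendix B. Stationarity imposes $d$ linear equations on the rejection marginals, so an optimal policy needs only $k+d$ items from each candidate set. Lemma 2(c) then bounds the cost of displaying these items independently. A static user imposes no equations, which explains why no extra budget is needed in [4, Thm. 1].

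For example, two extra slots suffice whenever the CTR on each candidate set is at most $1-e^{-2}\approx0.86$. Applying part (a) in every round reproduces a whole trajectory, as long as the rejection probability stays at least $q$.

## 5 Lower Bounds

### 5.1 Heavy and Light Items

All our examples use one candidate set. It has $d$ *heavy* items of score $S=c^2$ and $k$ *light* items of score $1$, where $c$ is a large integer.

**Lemma 3.** *Suppose independent sampling gives each heavy item click probability $\xi/d$, and gives the light items total click probability $\ell$. Then*
$$\sum_v\rho_v\ \ge\ d\big(1-(1-\xi)^{1/d}\big)+\frac{c\,\ell}{1-\xi-\ell}.\tag{6}$$

The proof is in Appendix C. For $\theta\in(0,1)$, define the *reference policy* $\pi^*\in\mathcal B_k$ as follows. With probability $\theta$ it shows all the light items, and otherwise it shows one uniformly random heavy item. Its total heavy click, total light click and rejection probabilities are
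$$\xi^*=\frac{(1-\theta)c}{c+1},\qquad \ell^*=\frac{\theta k}{c+k},\qquad q^*=1-\xi^*-\ell^*.$$
As $c\to\infty$, we have $q^*\to\theta$, and the right side of (6) at $(\xi^*,\ell^*)$ tends to $K^*(k,d,\theta)$. That side increases with $\ell$, so we obtain:

> **(★)** If $K<K^*(k,d,\theta)$ and $c$ is large enough, no policy in $\mathcal I_K$ gives each heavy item click probability $\xi^*/d$ and the light items total click probability at least $\ell^*$.

Intuitively, light items are noticed only when no heavy item is present. The reference policy spends slots on them only in those rounds, whereas independent sampling must spend them in almost every round.

### 5.2 The Threshold Is Tight

**Theorem 3.** *Fix $k,d\ge1$, $q\in(0,1)$, any rates, $K<K^*(k,d,q)$ and $G>0$. There are an instance in $\mathbb R^d$ with one candidate set and a penalty $\lambda$ such that:*

*(a) for every policy $\pi$, the map $T(\pi,\cdot)$ is a contraction of $U$, so its stationary profile is unique;*

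*(b) every optimal stationary pair for $\mathcal B_k$ has $p_{\mathtt{ORG}}\ge q$;*

*(c) $\mathrm{OPT}(\mathcal I_K)<\mathrm{OPT}(\mathcal B_k)-G$.*

The proof is in Appendix D. Thus $K^*$ is the smallest budget for which Thm. 2(b) holds. Letting $q\to0$, the smallest budget that matches $\mathcal B_k$ on all $d$-dimensional instances is exactly $k+d$. No finite budget works in all dimensions, even for $k=1$.

### 5.3 Collapse Below the Threshold

Like [4, Thm. 3], the preceding theorem magnifies a difference in harm by taking $\lambda$ large. Two more dimensions give an almost maximal difference in harm itself.

**Theorem 4.** *Fix $k,d\ge1$, $q\in(0,1)$, any rates, $K<K^*(k,d,q)$ and $\varepsilon>0$. There is an instance in $\mathbb R^{d+2}$ with one candidate set such that:*

*(a) some policy in $\mathcal B_k$ has a locally attracting stationary profile at which $q<p_{\mathtt{ORG}}<q+\varepsilon$ and $p_{\mathtt H}<\varepsilon$;*

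*(b) for every initial profile and every sequence $\pi_0,\pi_1,\ldots\in\mathcal I_K$, the trajectory $u(t+1)=T(\pi_t,u(t))$ has $p_{\mathtt H}>1-\varepsilon$, and hence $p_{\mathtt{CLK}}<\varepsilon$, for all large $t$.*

The proof is in Appendix E. Independent sampling cannot hold the profile near its target for two consecutive rounds. The deviation triggers harmful consumption, which then reinforces itself.

Part (a) is local, while part (b) is global and includes policies that adapt to the current profile. When the dimension is unrestricted, $k+\ln(1/q)$ is therefore an all-or-nothing threshold. This budget reproduces the behavior in (a) exactly, and any smaller budget can force collapse.

## 6 The Loss in Clicks at Smaller Budgets

The instances above are highly sensitive to errors in the click probabilities. The errors themselves can be kept small.

**Theorem 5.** *Let $K\ge k$ and $\gamma=1-e^{k-K-1}/k$. For every profile and every $\pi\in\mathcal B_k$ with click probabilities $x_v$, some policy in $\mathcal I_K$ has click probabilities exactly $\gamma x_v$. For every $\gamma'>\gamma$, there are an instance, a profile and a policy $\pi\in\mathcal B_k$ for which no policy in $\mathcal I_K$ has click probability at least $\gamma'x_v$ for all $v$.*

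The proof is in Appendix F. At equal budgets $\gamma=1-1/(ek)$, and each extra slot divides the loss by $e$.

In other words, $\mathcal I_k$ can imitate any bounded cardinality policy that is replaced by the empty slate with probability $1/(ek)$. Suppose stationary profiles are unique, and such a replacement with probability $\delta$ lowers the stationary objective by at most $\Lambda\delta$. Applying Thm. 5 at the stationary profile of the modified policy then gives $\mathrm{OPT}(\mathcal I_k)\ge\mathrm{OPT}(\mathcal B_k)-\Lambda/(ek)$.

## 7 Conclusions

In the model of [4], independent sampling costs nothing for static users and exactly $d(1-q^{1/d})$ extra slots, in the worst case, for dynamic ones. This cost can be avoided by optimizing over rejection marginals, which use the same number of parameters, respect the hard limit on slate size, and have an optimum at least as good.

Our results rely on MNL choice and mean-field dynamics, and they do not measure the gap on real catalogs. It remains open whether similar thresholds hold for other concave click functions, or for profiles that are updated by realized selections.

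## References

[1] A. Agarwal and W. Brown. Diversified recommendations for agents with adaptive preferences. *NeurIPS*, 2022.

[2] S. Agrawal, Y. Ding, A. Saberi, and Y. Ye. Price of correlations in stochastic optimization. *Operations Research*, 2012.

[3] S. Berry. Estimating discrete-choice models of product differentiation. *RAND Journal of Economics*, 1994.

[4] J. Chee, S. Kalyanaraman, S. K. Ernala, U. Weinsberg, S. Dean, and S. Ioannidis. Harm mitigation in recommender systems under user preference dynamics. *KDD*, 2024. arXiv:2406.09882.

[5] C. Chekuri, J. Vondrák, and R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM Journal on Computing*, 2014.

[6] S. Dean and J. Morgenstern. Preference dynamics under personalized recommendations. *EC*, 2022.

[7] O. El Housni, Q. Feng, and H. Topaloglu. Assortment optimization under the multinomial logit model with covering constraints. arXiv:2411.10310, 2024.

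[8] O. El Housni and U. Hennebelle. A unified framework for assortment optimization and matching under MNL choice. arXiv:2610.35389, 2026.

[9] G. Gallego, R. Ratliff, and S. Shebalov. A general attraction model and sales-based linear program for network revenue management under customer choice. *Operations Research*, 2015.

[10] M. S. Goeree. Limited information and advertising in the U.S. personal computer industry. *Econometrica*, 2008.

[11] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philosophical Society*, 1960.

[12] W. Kulpa. The Poincaré–Miranda theorem. *American Mathematical Monthly*, 1997.

[13] W. Lu, S. Ioannidis, S. Bhagat, and L. V. S. Lakshmanan. Optimal recommendations under attraction, aversion, and social influence. *KDD*, 2014.

[14] W. Ma. When is assortment optimization optimal? arXiv:2105.10433, 2021.

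[15] W. G. Madow. On the theory of systematic sampling, II. *Annals of Mathematical Statistics*, 1949.

[16] M. Sumida, G. Gallego, P. Rusmevichientong, H. Topaloglu, and J. Davis. Revenue-utility tradeoff in assortment optimization under the multinomial logit model with totally unimodular constraints. *Management Science*, 2021.

[17] Q. Yan. Mechanism design via correlation gap. *SODA*, 2011.

## A Proofs of Lemmas 1 and 2

**Lemma 1.** We have
$$x_v=\mathbb E\Big[\frac{s_v\mathbf 1_{v\in E}}{c+s_E}\Big]=\frac{s_v}{c}\,\mathbf P(v\in E,\ \mathtt{ORG})=\frac{s_vy_vx_0}{c}.$$
Together with $x_0+\sum_vx_v=1$, this gives (4). If $|E|\le k$, then $\sum_vy_v=\mathbb E[\,|E|\mid\mathtt{ORG}]\le k$.

Conversely, let $y\in Y_k$. We use systematic sampling [15]. Lay half-open intervals of lengths $y_v$ end to end in $[0,k)$. Draw $\zeta$ uniformly from $[0,1)$ and select the items whose intervals meet $\zeta+\mathbb Z$. The resulting distribution $Q$ has marginals $y$ and is supported on at most $|C|+1$ slates, each of size at most $k$.

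Now display $E$ with probability proportional to $Q(E)(c+s_E)$. By Bayes' rule, the slate has distribution $Q$ given rejection. ∎

**Lemma 2(a).** The Poincaré–Miranda theorem [12] states that a continuous map $g:\prod_{i=1}^m[a_i,b_i]\to\mathbb R^m$ has a zero if each $g_i$ is nonpositive where the $i$-th coordinate equals $a_i$ and nonnegative where it equals $b_i$.

The map $y(\rho)$ is continuous because $x_0>0$. Also $y_v(\rho)=0$ when $\rho_v=0$, and $y_v(\rho)=1$ when $\rho_v=1$. For a target $\hat y\in[0,1]^C$, apply the theorem to $y(\rho)-\hat y$.

**Lemma 2(b).** We use the standard representation of MNL choice as a race. Give item $v$ an exponential clock of rate $s_v$, and give rejection an exponential clock $\tau$ of rate $c$, all independent of each other and of $E$. The slate is rejected exactly when no displayed item rings before $\tau$.

Condition on $\tau=t$. The events "$v$ is displayed and rings before $t$" are independent, with probabilities $a_v(t)=\rho_v(1-e^{-ts_v})<1$. Therefore
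$$x_0(t):=\mathbf P(\mathtt{ORG}\mid\tau=t)=\prod_v(1-a_v(t)),$$
$$y_v(t):=\mathbf P(v\in E\mid\mathtt{ORG},\tau=t)=\frac{\rho_v-a_v(t)}{1-a_v(t)}.$$
Rearranging the second identity gives
$$\rho_v-y_v(t)=(1-y_v(t))\,a_v(t)\ge0.\tag{7}$$
Since $y_v=\mathbb E[y_v(\tau)\mid\mathtt{ORG}]$, part (b) follows.

**Lemma 2(c).** Every slate is rejected with positive probability, so $\rho$ and $y$ have the same support $J$. Fix $r\in(0,1]$ and let $\psi=1-r+r\ln r$, which lies in $[0,1]$. The inequality $\ln w\le w-1$ at $w=(1-a)/r$ yields
$$a\le\psi+r\ln\frac1{1-a}\qquad\text{for }0\le a<1.$$
Insert this in (7), bound $1-y_v(t)$ by $1$ in the logarithmic term, and sum over $J$:
$$\sum_{v\in J}(\rho_v-y_v(t))\le\psi\sum_{v\in J}(1-y_v(t))+r\ln\frac1{x_0(t)}.$$
Given rejection, $\tau$ has density $ce^{-ct}x_0(t)/x_0$. Hence $\mathbb E[1/x_0(\tau)\mid\mathtt{ORG}]=1/x_0$. Averaging over $\tau$ and applying Jensen's inequality, we obtain
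$$\sum_v\rho_v\le(1-\psi)\sum_vy_v+\psi\,|J|+r\ln\frac1{x_0}.\tag{8}$$
Taking $r=1$ gives (5).

If $\sum_vy_v\le k$ and $|J|\le k+d$, the right side of (8) is at most $k+d\psi+r\ln(1/x_0)$. For $r=x_0^{1/d}$ the logarithms cancel, leaving $k+d(1-r)=K^*(k,d,x_0)$. ∎

## B Proof of Thm. 2

We treat each candidate set separately. Let $y^C\in Y_k$ be the rejection marginals of $\pi$ on $C$.

**Part (a).** Lemma 2(a) gives $\rho$ with $y(\rho)=y^C$. By (4), it has the same click and rejection probabilities as $\pi$. By (5), its budget is at most $k+\ln(1/q)$.

**Part (b).** Let $a=\sum_{v\in\Omega}\alpha_v(s_v/s_\Omega)(v-u)$ be the organic drift at $u$. By (2) and (4),
$$T(\pi,u)=u+\beta(u_0-u)+\sum_Cp_C\,\Delta_C(y^C),$$
where
$$\Delta_C(y)=\frac{c\,a+\alpha_{\mathtt{NH}}\sum_{v\in C}s_vy_v(v-u)}{c+\sum_{v\in C}s_vy_v}.$$
After clearing the denominator, the condition $\Delta_C(y)=\Delta_C(y^C)$ is a system of $d$ linear equations in $y$. Its solutions in $Y_k$ form a nonempty polytope. Let $\hat y$ be a vertex of this polytope that maximizes $\sum_vs_vy_v$.

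By Lemma 1, replacing $y^C$ with $\hat y$ gives a policy in $\mathcal B_k$ that is still stationary at $u$. At fixed $u$, the objective is strictly increasing in the CTR, which is strictly increasing in $\sum_vs_vy_v$. Since $(\pi,u)$ is optimal, $\hat y$ and $y^C$ must have the same rejection probability $x_0\ge q$.

At most $d+1$ coordinates of $\hat y$ lie strictly between $0$ and $1$. Otherwise, a nonzero perturbation of these coordinates would preserve both their sum and the $d$ equations, and $\hat y$ would not be a vertex. If no coordinate is fractional, the support has size at most $k$. If some coordinate is fractional, at most $k-1$ coordinates equal $1$. In both cases the support has size at most $k+d$.

By Lemma 2(a) and (c), independent sampling realizes $\hat y$ with budget at most $K^*(k,d,x_0)\le K^*(k,d,q)$. Doing this for every $C$ preserves stationarity, CTR and harm. ∎

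## C Proof of Lemma 3

Let $i\ne j$ be heavy items. Slates containing both contribute equally to $x_i$ and $x_j$, so
$$x_i-x_j=(\rho_i-\rho_j)\,\mathbb E\Big[\frac{S}{c+S+s_{E\setminus\{i,j\}}}\Big].$$
Hence all heavy items have the same inclusion probability $r$. A click on a heavy item requires that one be displayed, so $\xi\le1-(1-r)^d$. This gives $dr\ge d(1-(1-\xi)^{1/d})$.

For a light item, Lemma 2(b) and (4) give $\rho_v\ge y_v=c\,x_v/x_0$, where $x_0=1-\xi-\ell$. Summing over all items proves (6). ∎

## D Proof of Thm. 3

Write $\alpha=\alpha_{\mathtt{NH}}$ and $\eta=\alpha+\beta$. Choose $q<q'<\theta<1$ with $K<K^*(k,d,\theta)$. Fix an integer $c$ for which (★) holds and $\theta-k/(c+k)>q'$.

**The Instance.** Let $e_1,\dots,e_d$ be the standard basis. For positive integers $M$ and $N$, to be chosen in that order, the catalog contains:

- heavy candidates at $e_1,\dots,e_d$, and $k$ light candidates at $0$;
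- $N$ non-harmful *background* items at $0$, which are not candidates;
- for each $i$, one harmful item at $Me_i$ and $S^{2M}$ harmful items at $-Me_i$.

At $u^*=(\ln S,\dots,\ln S)$, the candidates have the scores of Section 5.1. Let $X(\pi,u)\in\mathbb R^d$ list the click probabilities of the heavy items. Put $X^*=X(\pi^*,u^*)$, and define $u_0$ by $\beta u_0=\eta u^*-\alpha X^*$. The harmful items have total score
$$s_H(u)=2S^M\sum_{i=1}^d\cosh\big(M(u_i-u_i^*)\big).\tag{9}$$

**Contraction.** Fix $M$ and let $N\to\infty$. The compact set $U$ does not depend on $N$. The organic share of each non-background item tends to zero in $C^1(U)$. So $T(\pi,\cdot)$ converges in $C^1(U)$, uniformly in $\pi$, to
$$T_\infty(\pi,u)=u^*+(1-\eta)(u-u^*)+\alpha\,(X(\pi,u)-X^*).$$

The Jacobian of $X$ is an average of matrices $\operatorname{diag}(x)-xx^\top$ with $x\ge0$ and $\sum_ix_i\le1$. These matrices are symmetric, and their absolute row sums are at most $2x_i(1-x_i)\le\frac12$. Their spectral norms are therefore at most $\frac12$, and $T_\infty$ is $(1-\beta)$-Lipschitz in $u$. For large $N$, every $T(\pi,\cdot)$ is thus $(1-\beta/2)$-Lipschitz on $U$. This proves (a).

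**Limiting Harm.** The stationary profile of $\pi$ converges, uniformly in $\pi$, to the fixed point $\bar u(\pi)$ of $T_\infty(\pi,\cdot)$. Let $\bar q(\pi)=p_{\mathtt{ORG}}(\pi,\bar u(\pi))$. Both $\bar u$ and $\bar q$ are continuous on the compact set of all policies, and neither depends on $M$. In particular, $\bar q\ge q_0$ for some $q_0>0$ independent of $M$. Moreover,
$$\bar u(\pi)=u^*\iff X(\pi,u^*)=X^*.\tag{10}$$
By (9), the stationary harm multiplied by $N/(2S^M)$ converges uniformly to
$$h(\pi)=\bar q(\pi)\sum_{i=1}^d\cosh\big(M(\bar u_i(\pi)-u_i^*)\big).$$
For the reference policy, $h(\pi^*)=dq^*$.

**Separation.** Call a policy *bad* if it belongs to $\mathcal I_K$ or has $\bar q(\pi)\le q'$. The bad policies form a compact set.

Suppose $\pi$ is bad and $\bar u(\pi)=u^*$. By (10), each heavy item has click probability $\xi^*/d$. The light items receive at most $k/(c+k)$ in total, so $\bar q(\pi)\ge\theta-k/(c+k)>q'$. Hence $\pi\in\mathcal I_K$, and (★) gives $\bar q(\pi)>q^*$.

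By compactness, there is thus a $\delta>0$, independent of $M$, such that every bad policy satisfies
$$\max\{\|\bar u(\pi)-u^*\|_\infty,\ \bar q(\pi)-q^*\}\ge\delta.$$
Choose $M$ with $q_0\cosh(M\delta)\ge d(q^*+\delta)$. Then every bad policy has $h(\pi)\ge h(\pi^*)+d\delta$.

By uniform convergence, we can choose $N$ so large that (a) holds and, at stationarity:

- every bad policy causes at least $\mu=S^Md\delta/N$ more harm than $\pi^*$;
- every other policy has $p_{\mathtt{ORG}}>q$.

Set $\lambda=(G+2)/\mu$. Since CTRs differ by at most $1$, the objective of every bad policy is at least $G+1$ below that of $\pi^*\in\mathcal B_k$. This proves (c). It also shows that no optimal policy in $\mathcal B_k$ is bad, which proves (b). ∎

## E Proof of Thm. 4

Keep the notation $\alpha,\eta$ of Appendix D, and let $D=d+1$. Choose $\theta\in(q,\min\{1,q+\varepsilon\})$ with $K<K^*(k,d,\theta)$. Fix an integer $c$ for which (★) holds and $q<q^*<q+\varepsilon$.

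**The Instance.** Write profiles as $u=(z,b)\in\mathbb R^D\times\mathbb R$. The heavy candidates are $(e_i,-1)$ for $i\le d$, and the $k$ light candidates are at $(e_D,-1)$. They have the scores of Section 5.1 at
$$u^*=(z^*,0),\qquad z^*=(\ln S,\dots,\ln S,0).$$
Let $X(\pi,u)\in\mathbb R^D$ list the $d$ heavy click probabilities followed by the total light click probability. Put $X^*=X(\pi^*,u^*)$, and define $u_0$ by $\beta u_0=(\eta z^*-\alpha X^*,\ \alpha)$.

By (★), $X(\pi,u^*)\ne X^*$ on the compact set $\mathcal I_K$. By continuity, we can fix $\delta\in(0,1]$ such that
$$\alpha\|X(\pi,u)-X^*\|_\infty>10\delta\quad\text{whenever }\pi\in\mathcal I_K\text{ and }\|u-u^*\|_\infty\le4\delta.\tag{11}$$

For a large integer $M$, add the following non-candidate items, which do not affect $X$:

- $N=\lceil S^Me^{\delta M}\rceil$ non-harmful background items at $(0,-1)$;
- for each $j\le D$ and $\sigma\in\{-1,1\}$, exactly $S^Me^{-\sigma Mz_j^*}$ harmful items at $M(\sigma e_j,2)$. This number is $1$, $S^M$ or $S^{2M}$.

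Then $s_H(u)=S^M\sum_{j,\sigma}e^{M(\sigma(z_j-z_j^*)+2b)}$. With $\phi(u)=\|z-z^*\|_\infty+2b$, it follows that
$$\tfrac12\,e^{M(\phi(u)-\delta)}\le s_H(u)/N\le2D\,e^{M(\phi(u)-\delta)}.\tag{12}$$
All limits below are as $M\to\infty$.

**Part (a).** Let $W$ be the closed Euclidean ball of radius $\delta/6$ around $u^*$, so that $\phi\le\delta/2$ on $W$. Harmful profiles have norm $O(M)$. By (12), their contribution to $T$ and to its Jacobian on $W$ is $O(M^2e^{-\delta M/2})$. The organic shares of the candidates also vanish in $C^1(W)$, since $N\to\infty$. So $T(\pi^*,\cdot)$ converges in $C^1(W)$ to
$$T_\infty(u)=u^*+(1-\eta)(u-u^*)+\alpha\,\big(X(\pi^*,u)-X^*,\ 0\big).$$

As in Appendix D, $\|\partial X/\partial z\|\le\frac12$. The vector $\partial X/\partial b$ is an average of vectors $-(1-\sum_ix_i)\,x$, so its norm is at most $\frac14$. Thus $T_\infty$ is $(1-\beta)$-Lipschitz, and it fixes $u^*$.

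For large $M$, the map $T(\pi^*,\cdot)$ is therefore a contraction of $W$ into itself, and its fixed point tends to $u^*$. At this fixed point, $p_{\mathtt{ORG}}\to q^*$ and $p_{\mathtt H}\to0$. This proves (a).

**Part (b).** Under any policy, one step $(z,b)\mapsto(z',b')$ of (2) reads
$$b'=(1-\bar\eta)\,b+(\alpha+2M\alpha_{\mathtt H})\,p_{\mathtt H},\tag{13}$$
$$z'=(1-\bar\eta)\,z+\eta z^*+\alpha(X+\tilde X-X^*)+M\alpha_{\mathtt H}\,p_{\mathtt H}\,w.\tag{14}$$
Here $\bar\eta=\eta+(\alpha_{\mathtt H}-\alpha)p_{\mathtt H}\in[\beta,1]$. The vector $\tilde X$ is the analogue of $X$ for organic selections of candidates, so $\|X+\tilde X\|_\infty\le1$. The vector $w$ is an average of vectors $\pm e_j$, so $\|w\|_\infty\le1$.

*Step 1: an absorbing region.* Let $A_0=\|\eta z^*-\alpha X^*\|_\infty+\alpha$. Equations (13) and (14) give
$$b'\ge(1-\bar\eta)b,\qquad \|z'\|_\infty-\tfrac12b'\le(1-\bar\eta)\big(\|z\|_\infty-\tfrac12b\big)+A_0.$$
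Put $A=A_0/\beta+1$, which does not depend on $M$. Since $\bar\eta\ge\beta$, every trajectory eventually stays in
$$R=\{(z,b):\ b\ge-\delta,\ \|z\|_\infty\le A+b/2\}.$$
From now on we consider only such times.

On $R$, each candidate has score at most $e^{A-b/2}\le e^{A+1}$. Consequently,
$$p_{\mathtt{CLK}}\le\frac{(d+k)\,e^{A-b/2}}{c},\qquad p_{\mathtt{ORG}}\ge q_0:=\frac{c}{c+(d+k)e^{A+1}}.\tag{15}$$
For large $M$, the non-harmful items have total score at most $eN+(d+k)e^{A+1}\le3N$ on $R$. By (12),
$$u\in R\ \text{ and }\ \phi(u)\ge2\delta\quad\Longrightarrow\quad s_H/s_\Omega\ge1-6e^{-\delta M}.\tag{16}$$

*Step 2: $\phi<2\delta$ cannot hold twice in a row.* Suppose it holds at consecutive profiles $u,u'\in R$. Both then satisfy $|b|\le\delta$ and $\|z-z^*\|_\infty\le4\delta$. Equation (13) gives $M\alpha_{\mathtt H}p_{\mathtt H}\le\delta$, and in particular $\bar\eta=\eta+O(1/M)$. Also $\tilde X=O(1/N)$, because $s_\Omega\ge N/e$ and the candidate scores are bounded. So (14) becomes
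$$z'-z^*=(1-\eta)(z-z^*)+\alpha(X-X^*)+M\alpha_{\mathtt H}p_{\mathtt H}w+o(1),$$
with an error that is uniform over policies and such profiles. Hence $\alpha\|X-X^*\|_\infty\le9\delta+o(1)$. For large $M$ and a policy in $\mathcal I_K$, this contradicts (11).

*Step 3: $\phi\ge2\delta$ is irreversible.* By Step 2, there is a time at which $\phi\ge2\delta$. For large $M$, (15) and (16) give $p_{\mathtt H}\ge q_0/2$ at that time. By (13),
$$b'\ge M\alpha_{\mathtt H}q_0-\delta\ge\delta.$$
So $\phi\ge2\delta$ holds again. By induction, both $\phi\ge2\delta$ and $b\ge M\alpha_{\mathtt H}q_0-\delta$ hold at all later times. At those times, (15) gives $p_{\mathtt{CLK}}=o(1)$ and (16) gives $s_H/s_\Omega=1-o(1)$, uniformly. Thus $p_{\mathtt H}>1-\varepsilon$ once $M$ is large. The choice of $M$ depends on neither the initial profile nor the policies. ∎

## F Proof of Thm. 5

Let $q=e^{k-K-1}$, so that $1-\gamma=q/k$ and $\ln(1/q)=K+1-k$.

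**Achievability.** Fix a candidate set. Follow $\pi$ with probability $\gamma$, and show the empty slate otherwise. This policy has click probabilities $\gamma x_v$. Let $x_0'$ be its rejection probability and $y'$ its rejection marginals.

Given rejection, the slate is empty with probability at least $(1-\gamma)/x_0'$. Hence $\sum_vy_v'\le k-r$, where $r=q/x_0'$. By Lemma 2(a) and (5), independent sampling realizes $y'$ with budget at most
$$k-r+\ln(1/x_0')=K+1-r+\ln r\le K.$$

**Optimality.** We may assume $\gamma<\gamma'\le1$. Since $\gamma'>1-q$, there is a $\theta\in(0,1)$ with $\gamma'(1-\theta)=1-q$. Take the candidates of Section 5.1, with $d$ heavy items, and let $x_v^*>0$ be the click probabilities of the reference policy.

Suppose $\rho$ gives click probabilities $x_v(\rho)\ge\gamma'x_v^*$ for all $v$. Each $x_v$ vanishes when $\rho_v=0$ and is non-increasing in the other inclusion probabilities. The Poincaré–Miranda theorem on $\prod_v[0,\rho_v]$ therefore gives $\rho'\le\rho$ with $x_v(\rho')=\gamma'x_v^*$ for all $v$.

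Apply Lemma 3 to $\rho'$, with $\xi=\gamma'\xi^*$ and $\ell=\gamma'\ell^*$. As $c\to\infty$, the bound (6) tends to $d(1-q^{1/d})+k\gamma'\theta/q$. Note that $\gamma'\theta=q-(1-\gamma')$. As $d\to\infty$, the bound thus tends to
$$\ln\frac1q+k-\frac{k(1-\gamma')}{q}=K+1-\frac{1-\gamma'}{1-\gamma}>K.$$
For suitably large $d$ and $c$, we conclude that $\sum_v\rho_v\ge\sum_v\rho'_v>K$. ∎

## G Distinct Item Profiles

Repeated profiles in Thms. 3 and 4 can be separated by a small perturbation. The proofs of Thms. 3 and 4(a) end with Jacobian norms below one and with strict inequalities that hold uniformly on compact sets. These persist under small changes of the item profiles.

For Thm. 4(b), let $U'$ be the closed unit neighborhood of $U$. Appendix E gives a time $t_0$ at which $p_{\mathtt H}>1-\varepsilon$ for every start in $U'$ and every sequence of policies in $\mathcal I_K$. By compactness, this finite-horizon statement survives a small perturbation. Every perturbed trajectory eventually stays in $U'$, because its distance to the perturbed convex hull shrinks by a factor of at most $1-\beta$ in each round. Applying the statement to each later window of length $t_0$ gives (b).
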